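# The minimal penalty for simplicial approximation under small Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caillerie and Michel proposed to choose a simplicial complex by least squares with a penalty proportional to the logarithm of its size, calibrated by the slope heuristics. We determine what this method does when it may choose among all the complexes allowed by their theorem, which requires simplices to be large compared with the noise. The $n$ points are sampled with a positive density on a piecewise smooth $k$-dimensional object of $\mathbb R^D$, under Gaussian noise of level $\sigma\to0$ with $n\sigma^k\to\infty$. We compute the limit of the least squares curve and the exact minimal penalty in terms of Gaussian quantization. Above this penalty the loss per point is asymptotically $k\sigma^2$, which no estimator can improve. Below it the selected complex overfits. For uniform sampling in codimension one, the critical constant is $2k\sigma^2/(\pi\ln2)$. The factor two of the slope heuristics is exact along the least squares curve, but the method fails if the slope is measured on complexes that are too large.

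**Keywords:** geometric inference, simplicial complexes, model selection, minimal penalty, slope heuristics, quantization.

## 1 Introduction

Principal components, principal curves and simplicial approximations all summarize a point cloud by a set of small dimension which is close to the observations. As soon as this set may bend or branch, the distance to the data cannot be the only criterion, since a large enough set passes through every observation.

For $k$-dimensional complexes, Caillerie and Michel [6] treat this difficulty by model selection. They define a size $|C|_k$, equal to the length when $C$ is a graph, and their entropy calculation leads to the criterion
$$\frac1n\sum_{i=1}^n d(X_i,C)^2+\kappa\,\sigma^2\ln|C|_k. \tag{1}$$
Their theorem applies to complexes whose simplices are large compared with the noise level $\sigma$. Its proof requires $\kappa$ of the order of $10^5k$, and it bounds the risk per point by a multiple of $k\sigma^2\ln(1/\sigma)$ for a fixed object. In practice they plot the sum of squares against $\ln|C|_k$, measure the slope on large complexes and double it.

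The collections used in [6] are small families built on landmarks. We ask what happens when the collection contains *every* complex allowed by the theorem. Does the logarithm of the size still prevent overfitting, and from which constant on? Is there a slope to measure?

Minimal penalties were discovered by Birgé and Massart [5] for linear Gaussian models, and studied by Arlot and Massart [3] for regressograms; see the survey [2]. These results rely on the dimension of the models, whereas all the models considered here have the same dimension. For principal curves, Biau and Fischer [4] prove risk bounds for penalties known up to constants. Delattre and Fischer [8] select the length under small noise and prove Hausdorff consistency, without claiming that the length is recovered. The closest threshold we know is due to Kirov and Slepčev [11]. They find the length penalty below which a straight segment in the plane is linearly unstable, which corresponds to $\kappa=2$ for uniform sampling. This is a local statement about curves, and the unstable perturbations oscillate at the scale of the noise or below, which the complexes of [6] cannot do. Finally, smooth manifolds can be fitted more accurately than the noise level by other methods [9], but this gives no information on (1).

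We answer the three questions for a piecewise smooth object, in the regime $\sigma\to0$, $n\sigma^k\to\infty$. Seen at scale $\sigma$ from a typical point of the object, an allowed complex of bounded size lies in finitely many planes parallel to the tangent space. It can therefore fit the noise only by stacking sheets, whose best positions solve a quantization problem in the normal space. This gives the limit of the least squares curve (Theorem 1) and the exact minimal constant for global minimizers of (1) (Theorem 2). To our knowledge, neither was known for any $k$ and $D$. The idea of describing a sequence of sets by the law of its local pictures is borrowed from Alberti and Müller [1].

Section 2 presents the model and Section 3 the main results. Section 4 deals with the slope heuristics and Section 5 is a discussion. The theorems are proved in the Appendix.

## 2 Statistical model and admissible complexes

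Fix $1\le k<D$ and let $m=D-k$. We use the Euclidean norm, whereas [6] divides squared norms by $D$. We write $\mathcal H^k$ for the $k$-dimensional Hausdorff measure. A *$k$-complex* is a finite simplicial complex in which every simplex is a face of a $k$-simplex.

The unknown object is $G=\phi(K)\subset\mathbb R^D$, where $K$ is a $k$-complex and $\phi$ is bi-Lipschitz and of class $C^2$ on each closed $k$-simplex. This includes compact smooth submanifolds, and curves with corners or transversal crossings. Let $V=\mathcal H^k(G)$, and let $G^\circ$ be the image of the open $k$-simplices. At $x\in G^\circ$ there is a tangent space $T_x$, and a vector $\xi$ splits into a tangential part $\xi^\top$ and a normal part $\xi^\perp$.

We observe
$$X_i=x_i+\sigma\xi_i,\qquad i=1,\dots,n,$$
where the $(x_i,\xi_i)$ are independent copies of a pair $(x,\xi)$. The point $x$ has a law $\mu$ with a positive density $f$ with respect to $\mathcal H^k$ on $G$, and $\xi$ is an independent standard Gaussian vector. The sampling is *uniform* if $f=1/V$. Throughout the paper, $G$ and $f$ are fixed and
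$$\sigma=\sigma_n\to0,\qquad n\sigma^k\to\infty .$$

For a $k$-complex $C$ in $\mathbb R^D$, let $\hat x_i$ be any point of $C$ closest to $X_i$. The sum of squares and the loss are
$$SS(C)=\frac1n\sum_i|X_i-\hat x_i|^2,\qquad L(C)=\frac1n\sum_i|\hat x_i-x_i|^2 .$$

Following [6], let $\Delta_s$ be the diameter of the smallest ball containing a simplex $s$. Set $|C|_k=(\sum_s\Delta_s^k)^{1/k}$ and $\delta_C=\min_s\Delta_s$, where $s$ runs over the $k$-simplices of $C$. We call $C$ *admissible* if
$$\delta_C\ge\sigma\,\psi\big(|C|_k/\delta_C\big). \tag{2}$$
Here $\psi\ge1$ is a fixed function with $\psi(u)\to\infty$ and $\psi(u)=O(\ln u)$ as $u\to\infty$. The hypothesis of Theorem 2 in [6] is the case $\psi(u)=c(\sqrt{\ln 4u}+\sqrt\pi)$.

Let $v_k$ be the volume of the regular $k$-simplex with $\Delta_s=1$. Regular simplices have the largest volume among those contained in a given ball, so $\operatorname{vol}(s)\le v_k\Delta_s^k$. We define the *relative size*
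$$\lambda(C)=v_k|C|_k^k/V .$$
For a graph, this is the length of $C$ divided by the length of $G$.

## 3 Minimal penalty on simplicial complexes

### 3.1 Gaussian quantization

For a standard Gaussian vector $\zeta$ of $\mathbb R^m$ and an integer $N\geq1$, let
$$q(N)=q_m(N)=m-\min_{\#W\le N}\mathbb E\,d(\zeta,W)^2,\qquad \gamma_m=\max_{N\ge2}\frac{q(N)}{\ln N}.$$
We use the following classical facts [10]. The minimum is attained, $q(1)=0$, $q<m$, and $q$ increases to $m$. Moreover $q_m(2)\ge q_1(2)=2/\pi$, the optimal pair on the line being $\pm\sqrt{2/\pi}$.

For $\lambda\ge1$, define
$$\Gamma(\lambda)=\sup\big\{\mathbb E\,q(N)\ :\ \mathbb E[N/f(x)]\le\lambda V\big\}, \tag{3}$$
where $N\ge1$ is a random integer defined jointly with $x$. One should think of $N$ as the number of sheets above $x$. The constraint says that their total volume is at most $\lambda V$.

**Proposition 1.**

*(a) The function $\Gamma$ is concave and strictly increasing, $\Gamma(1)=0$, and $\Gamma(\lambda)\to m$ as $\lambda\to\infty$.*

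*(b) We have $\frac2\pi V\|f\|_\infty\le\sup_{\lambda>1}\Gamma(\lambda)/\ln\lambda\le\gamma_mV\|f\|_\infty$.*

*(c) For uniform sampling this supremum equals $\gamma_m$. For $c>0$, the maximizers of $\Gamma(\lambda)-c\ln\lambda$ are then the integers which maximize $q(N)-c\ln N$.*

*(d) We have $\gamma_1=2/(\pi\ln2)$ and $\gamma_m\le2$. For every $\eta\in(0,1)$ there is $\Lambda$, depending only on $\eta$, such that $\Gamma(\lambda)\ge(2-\eta)\ln\lambda$ for $\Lambda\le\lambda\le e^{m/\Lambda}$. In particular $\gamma_m\to2$ as $m\to\infty$.*

*Proof.* (a) Mixing two choices of $N$ gives concavity. Since $\mathbb E[1/f(x)]=V$, we have $\Gamma(1)=0$ and $\Gamma(j)\ge q(j)$ for integers $j$, so $\Gamma$ tends to $m$. The constraint in (3) gives $\mathbb P(N>j)\le\mathbb P(f(x)>a)+a\lambda V/j$, which is at most $1/2$ for suitable $a$ and $j$. Hence $\Gamma(\lambda)<m$. A concave nondecreasing function which never reaches its limit is strictly increasing.

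(b) Let $\theta(x)=\mathbb E[N\mid x]\ge1$, so that $\int_G\theta\,d\mathcal H^k\le\lambda V$. Using Jensen's inequality twice,
$$\mathbb E\,q(N)\le\gamma_m\int_G f\ln\theta\,d\mathcal H^k\le\gamma_m\|f\|_\infty V\ln\lambda .$$
Conversely, let $a<\|f\|_\infty$. Take $N=2$ on a set of measure $\varepsilon V$ where $f\ge a$, and $N=1$ elsewhere. Then $\Gamma(1+\varepsilon)\ge\frac2\pi aV\varepsilon$.

(c) The first claim follows from (b) and $\Gamma(j)\ge q(j)$. Let $H=\max_N(q(N)-c\ln N)$. For $\lambda\geq1$, the tangent line to $H+c\ln(\cdot)$ at $\lambda$ lies above $q$, so $\Gamma(\lambda)\le H+c\ln\lambda$. Equality holds at the maximizing integers. At any other $\lambda$, the gap between this line and $q(N)$ is positive for each $N$ and tends to infinity. It is thus bounded away from zero, and the inequality is strict.

(d) For $N\ge3$ we have $q_1(N)/\ln N<1/\ln3<0.911$, whereas $2/(\pi\ln2)>0.918$. Next, for an optimal $W$,
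$$q(N)=\mathbb E\max_{w\in W}\big(2\langle w,\zeta\rangle-|w|^2\big)\le2\ln\sum_{w\in W}\mathbb E\,e^{\langle w,\zeta\rangle-|w|^2/2}\le2\ln N .$$
Taking for $W$ a suitable multiple of the canonical basis of $\mathbb R^b$ gives $q_b(b)\ge(\mathbb E\max_{i\le b}\zeta_i)^2$. Fix $b$ so large that this exceeds $(2-\eta/2)\ln b$. Cartesian products give $q_m(b^j)\ge j\,q_b(b)$ when $jb\le m$. It remains to take $j=\lfloor\ln\lambda/\ln b\rfloor$. ∎

### 3.2 Main results

For $\lambda>0$, let $SS^*(\lambda)$ be the infimum of $SS(C)$ over the admissible complexes with $\lambda(C)\le\lambda$. Let $C_\lambda$ be any such complex attaining the infimum up to $o(\sigma^2)$.

**Theorem 1.** *Under the hypotheses of Section 2, the following holds almost surely. For every $\lambda<1$, $SS^*(\lambda)/\sigma^2\to\infty$. For every $\lambda>1$,*
$$\frac{SS(C_\lambda)}{\sigma^2}\to m-\Gamma(\lambda),\qquad\frac{L(C_\lambda)}{\sigma^2}\to k+\Gamma(\lambda).$$

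Thus, beyond the volume of $G$, whatever is gained on the sum of squares is lost on the estimation of the true points. We now define
$$\kappa_{\min}=k\,\sup_{\lambda>1}\frac{\Gamma(\lambda)}{\ln\lambda}.$$

**Theorem 2.** *Under the hypotheses of Section 2, let $\beta$ be a possibly data-dependent coefficient such that $\beta/\sigma^2\to\kappa\in(0,\infty)$ almost surely. Let $\hat C$ minimize $SS(C)+\beta\ln|C|_k$ over all admissible complexes, up to $o(\sigma^2)$.*

*Almost surely, $\lambda(\hat C)$ is bounded, and each of its limit points $\lambda$ maximizes $\Gamma(\lambda)-\frac\kappa k\ln\lambda$ on $[1,\infty)$. Along the corresponding subsequence, $L(\hat C)/\sigma^2\to k+\Gamma(\lambda)$. In particular:*

*(i) if $\kappa>\kappa_{\min}$, then $\lambda(\hat C)\to1$ and $L(\hat C)/\sigma^2\to k$;*

*(ii) if $\kappa<\kappa_{\min}$, then $\liminf\lambda(\hat C)>1$ and $\liminf L(\hat C)/\sigma^2>k$.*

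We say that $\hat C$ is *efficient* in case (i) and that it *overfits* in case (ii). The first term is justified by the next result.

**Proposition 2.** *Under the hypotheses of Section 2, let $\tilde x_1,\dots,\tilde x_n$ be any estimators based on $X_1,\dots,X_n$, possibly using $G$, $f$ and $\sigma$. For every $\eta>0$,*
$$\mathbb P\Big(\frac1n\sum_i|\tilde x_i-x_i|^2\le(k-\eta)\sigma^2\Big)\to0 .$$

**Corollary 1.** *In Theorem 2, suppose that the sampling is uniform. Then $\kappa_{\min}=k\gamma_m$, and all the limit points of $\lambda(\hat C)$ are integers. If moreover $D=k+1$, then*
$$\kappa_{\min}=\frac{2k}{\pi\ln2}\approx0.918\,k,$$
*and for $2k/3\le\kappa<\kappa_{\min}$ we have $\lambda(\hat C)\to2$ and $L(\hat C)/\sigma^2\to k+2/\pi$ almost surely.*

*Proof.* By Proposition 1, it only remains to check that $N=2$ is the unique maximizer of $q_1(N)-c\ln N$ for $2/3\le c<\gamma_1$. It is better than $N=1$ since $c<\gamma_1$. Against $N\geq3$ it is enough to treat $c=2/3$, for which the value at $N=2$ exceeds $0.17$. The Gaussian rate-distortion bound $q_1(N)\le1-N^{-2}$ [7] gives less than $0.16$ for all $N\ge3$. ∎

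Let us comment on these results. For uniform sampling, the minimal constant depends neither on the shape of $G$ nor on its volume, and any $\kappa>2k$ is efficient in every ambient dimension. For a curve in the plane, the selected length doubles when $\kappa$ falls below $2/(\pi\ln2)$. This is the counterpart of the dimension jump of linear models [5].

For general sampling, Proposition 1(b) shows that $\kappa_{\min}$ lies between $\frac2\pi kV\|f\|_\infty$ and $2kV\|f\|_\infty$. A fixed multiple of $\sigma^2\ln|C|_k$ can therefore be efficient if and only if $f$ is bounded.

Conclusion (i) remains true, with the same proof, for any subcollection containing complexes $C_n$ with $\lambda(C_n)\to1$ and $SS(C_n)/\sigma^2\to m$. This subcollection may depend on the data, as happens when landmarks are computed from the observations.

Finally, the condition on $n$ is necessary for Theorem 1 up to a logarithmic factor. If $n(\sigma\ln n)^k\to0$, take parallel simplices with $\Delta_s=\sigma\psi(n^{1/k})$, one through each observation. They form an admissible complex with $SS(C)=0$ and $\lambda(C)\to0$.

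## 4 Consequences for the slope heuristics

The heuristics makes two predictions. The first is that the ideal penalty $L-SS$ equals $-2SS$ up to an additive constant. Along the least squares curve, this follows from Theorem 1: for every $\lambda>1$,
$$L(C_\lambda)-SS(C_\lambda)=D\sigma^2-2\,SS(C_\lambda)+o(\sigma^2).$$

The second is that the sum of squares is affine in $\ln|C|_k$ for large complexes. This cannot hold indefinitely, since $\Gamma$ is bounded. For uniform sampling in large codimension, however, Proposition 1 gives $\Gamma(\lambda)\sim2\ln\lambda$ when $1\ll\ln\lambda\ll m$. In this range the logarithmic shape of [6] is correct to first order.

We now examine the calibration itself, in the following form.

1. Fix two sizes $a_1<a_2$, and compute the least sum of squares $S_j$ among the admissible complexes with $|C|_k\le a_j$.
2. Set $\beta=2(S_1-S_2)/\ln(a_2/a_1)$.
3. Select $\hat C$ as in Theorem 2.

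This procedure does not use $V$ or $f$, and uses $\sigma$ only through the definition of the collection. Let $\lambda_j=v_ka_j^k/V$.

**Corollary 2.** *Under the hypotheses of Section 2, suppose that $1<\lambda_1<\lambda_2$.*

*(a) If $\lambda_1$ is large enough, $\hat C$ overfits. If $f$ is bounded, some choice of $\lambda_1,\lambda_2$ makes $\hat C$ efficient.*

*(b) For uniform sampling in codimension one, $\hat C$ is efficient if $\lambda_2\le2$ and overfits if $\lambda_1\ge10$.*

*(c) There is an absolute constant $\Lambda$ such that, for uniform sampling, $\hat C$ is efficient whenever $\max(\Lambda,\lambda_1^2)\le\lambda_2\le e^{m/\Lambda}$.*

*Proof.* By Theorem 1, Theorem 2 applies with $\kappa=2k\rho$, where
$$\rho=\frac{\Gamma(\lambda_2)-\Gamma(\lambda_1)}{\ln(\lambda_2/\lambda_1)}>0$$
is an average of $\lambda\Gamma'(\lambda)$ over $[\lambda_1,\lambda_2]$.

(a) By concavity, $\lambda\Gamma'(\lambda)\le2(m-\Gamma(\lambda/2))\to0$. If $f$ is bounded, then $\kappa_{\min}<\infty$ and $\Gamma$ is continuous at $1$. Choose $\lambda_2$ with $2k\Gamma(\lambda_2)/\ln\lambda_2>\kappa_{\min}$, and then $\lambda_1$ close to $1$.

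(b) Since $q_1(N)\le\frac2\pi(N-1)$, with equality for $N=1,2$, we have $\Gamma(\lambda)=\frac2\pi(\lambda-1)$ on $[1,2]$. There $2\rho\ge4/\pi>\gamma_1$. For $\lambda\ge10$, concavity gives $2\lambda\Gamma'(\lambda)\le2(1-2/\pi)\lambda/(\lambda-2)<0.91<\gamma_1$.

(c) Apply Proposition 1(d) to $\lambda_2$ with $\eta=1/4$, and use $\Gamma(\lambda_1)\le2\ln\lambda_1$. This gives $2\rho\ge3>\gamma_m$. ∎

## 5 Discussion

For bounded densities and small noise, the logarithmic penalty of [6] controls the whole collection of admissible complexes, without weights and with an optimal leading constant in the loss. Its calibration is more delicate. For a uniformly sampled plane curve, a slope measured between the true length and twice this length is safe, and a slope measured on very long graphs is not.

Our results are asymptotic, with $D$ fixed, and give neither rates nor an algorithm. They concern the size and the loss of the selected complex, not its topology. The negative statements apply to the complete collection, so they do not contradict the experiments of [6] on families of $\alpha$-complexes. We have a closed form for $\gamma_m$ only when $m=1$.

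## Appendix: proofs

The letter $c$ denotes positive constants independent of $n$, and $\omega_k$ is the volume of the unit ball of $\mathbb R^k$. Statements about sequences also apply to subsequences.

### A.1 Local pictures

Let $\mathcal Z$ be the set of closed subsets of $\mathbb R^D$, including the empty set, with the metric
$$\sup_z e^{-|z|}\,\big|e^{-d(z,Z)}-e^{-d(z,Z')}\big| .$$
This space is compact, and convergence means pointwise convergence of the distance functions in $[0,\infty]$.

Let $U=(x,f(x),T_x,\xi)$. For a set $C$, regarded as fixed, let $P_n^C$ be the law of $(U,(C-x)/\sigma)$. Let $\hat P_n^C$ be the corresponding empirical measure, built on $(x_i,\xi_i)_{i\le n}$.

**Lemma 1.** *On an event $\Omega_0$ of probability one, the following holds.*

*(a) For every sequence of compact sets $C_n$, there is a subsequence along which $P_n^{C_n}$ and $\hat P_n^{C_n}$ converge weakly to the same limit.*

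*(b) The difference between $\mu(Y)$ and the proportion of the $x_i$ in $Y$ tends to zero, uniformly over the unions $Y$ of half-open cubes of the grid $\sigma\mathbb Z^D$.*

*(c) The empirical means of $|\xi_i|^2$ and $|\xi_i|^4$ converge to their expectations.*

*Proof.* Fix $R,\varepsilon>0$. The $R\sigma$-neighbourhood of $G$ has an $\varepsilon\sigma$-net with $O(\sigma^{-k})$ points. Given $C$, let $C'$ be the set of net points within $\varepsilon\sigma$ of $C$. For $x\in G$, let $Z=(C-x)/\sigma$ and $Z'=(C'-x)/\sigma$.

If $d(z,Z)\le R-|z|$, then $|d(z,Z)-d(z,Z')|\le\varepsilon$. Otherwise both distances exceed $R-|z|-\varepsilon$. So $Z$ and $Z'$ are within $\max(\varepsilon,e^{\varepsilon-R})$ of each other in $\mathcal Z$.

There are $2^{O(\sigma^{-k})}=e^{o(n)}$ possible sets $C'$. Hoeffding's inequality, a union bound and the Borel–Cantelli lemma then show that $\sup_C|\hat P_n^Cg-P_n^Cg|\to0$ almost surely, for every bounded Lipschitz function $g$. Apply this to a countable convergence-determining family of such functions. The $P_n^{C_n}$ are tight, and (a) follows.

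The same union bound proves (b), because only $O(\sigma^{-k})$ cubes meet $G$. Part (c) is the law of large numbers. ∎

We write $(U,Z)$ for a variable having such a limit law. Then $U$ has its original law, and $\xi$ is independent of $(x,Z)$.

### A.2 Counting the sheets

**Lemma 2.** *Let $C_n$ be admissible, with $\lambda(C_n)\to\lambda<\infty$ and $P_n^{C_n}$ converging to the law of $(U,Z)$. Let $W$ be the orthogonal projection of $Z$ on $T_x^\perp$, and $N\in\{0,1,\dots,\infty\}$ its cardinality. Then $\mathbb E[N/f(x)]\le\lambda V$.*

*Proof.* Fix $A\ge1$, $\eta\in(0,1)$, and a relatively open set $G'\subset G$ whose closure lies in $G^\circ$. Choose $M$ so large that
$$(A+M)^k<(1+\eta)M^k,\qquad 6\,\omega_{k-1}A(A+M)^{k-1}<\eta^2\omega_kM^k. \tag{4}$$

*Step 1: enlarging the simplices.* For a $k$-simplex $s$ of $C_n$, let $s^+$ be its $M\sigma$-neighbourhood in its affine hull. By Steiner's formula, the monotonicity of intrinsic volumes and $\Delta_s\ge\sigma$,
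$$\operatorname{vol}(s^+)-\operatorname{vol}(s)\le\omega_k\big[(\Delta_s/2+M\sigma)^k-(\Delta_s/2)^k\big]\le c\,\sigma\Delta_s^{k-1}.$$
These errors sum to at most $c|C_n|_k^k\,\sigma/\delta_{C_n}$, which tends to zero. Indeed, along a subsequence where $|C_n|_k$ stays away from zero, (2) forces $\delta_{C_n}/\sigma\to\infty$. Hence
$$\sum_s\operatorname{vol}(s^+)\le\lambda V+o(1). \tag{5}$$

*Step 2: the part of $G$ close to one simplex.* Call *tilt* of $s$ at $x$ the sine of the largest principal angle between $s$ and $T_x$. Let $F_s=\{x\in G':d(x,s)\le A\sigma\}$, and let $F_s'\subset F_s$ be the set where the tilt is at least $\eta$.

Put $r=(A+M)\sigma$. For $x\in F_s$, the set $s^+\cap B(x,r)$ contains a $k$-disc of radius $M\sigma$. For $F=F_s$ or $F=F_s'$, Fubini's theorem therefore gives
$$\omega_k(M\sigma)^k\,\mathcal H^k(F)\le\int_{s^+}\mathcal H^k\big(F\cap B(p,r)\big)\,dp .$$

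Suppose that $F\cap B(p,r)$ contains a point $y$. Uniformly in $y\in G'$, the set $G\cap B(y,2r)$ lies in the graph over $y+T_y$ of a function which vanishes at $y$ and has gradient $o(1)$. So the integrand is at most $1+o(1)$ times the volume of the projection of $F\cap B(p,r)$ on $y+T_y$. This projection lies in a disc of radius $r$.

When $F=F_s'$, there is also a unit vector $e$ orthogonal to $s$ whose projection on $T_y$ has norm at least $\eta$. Every $x\in F_s$ satisfies $|\langle x-y,e\rangle|\le2A\sigma$. For large $n$, the projection of $F\cap B(p,r)$ thus lies in a slab of width $6A\sigma/\eta$. By (4), for large $n$ and all $s$,
$$\mathcal H^k(F_s)\le(1+\eta)\operatorname{vol}(s^+),\qquad\mathcal H^k(F_s')\le\eta\operatorname{vol}(s^+). \tag{6}$$

*Step 3: passing to the limit.* For $x\in G'$, let $N_n(x)$ be the number of $k$-simplices within $A\sigma$ of $x$, and $\tau_n(x)$ their largest tilt. Set both to zero if there is no such simplex or if $x\notin G'$. These quantities do not depend on $\eta$, so (5) and (6) give
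$$\limsup_n\mathbb E[N_n(x)/f(x)]\le\lambda V,\qquad\tau_n(x)\to0\ \text{ in probability}.$$

By Skorokhod's representation, we may assume that $(U,(C_n-x)/\sigma,N_n,\tau_n)$ converges almost surely along a subsequence, allowing the value $\infty$ for $\lim N_n$. Suppose that $x\in G'$, and consider points of $Z$ in the open ball $B(0,A)$ with distinct normal components. They are limits of points of the rescaled complexes. Since $\tau_n\to0$, these approximating points eventually belong to distinct simplices.

The number $N^A$ of normal components of points of $Z\cap B(0,A)$ is therefore at most $\lim N_n$. Fatou's lemma gives $\mathbb E[\mathbf 1_{G'}(x)N^A/f(x)]\le\lambda V$. Let $A\uparrow\infty$ and $G'\uparrow G^\circ$. ∎

### A.3 Lower bounds on the sum of squares

**Lemma 3.** *On $\Omega_0$, let $C_n$ be admissible with $\lambda(C_n)\to\lambda<\infty$ and $SS(C_n)/\sigma^2\to S<\infty$. Then $\lambda\ge1$ and $S\ge m-\Gamma(\lambda)$. If $S=m-\Gamma(\lambda)$, then $L(C_n)/\sigma^2\to k+\Gamma(\lambda)$.*

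*Proof.* It is enough to argue along a subsequence given by Lemma 1. By the portmanteau theorem, $S\ge\mathbb E\,d(\xi,Z)^2$, so $Z$ is almost surely nonempty. Thus $N\ge1$, and Lemma 2 gives $\lambda\ge1$ and $N<\infty$. Since $Z\subset T_x+W$ and $\xi$ is independent of $(x,Z)$,
$$S\ge\mathbb E\,d(\xi,Z)^2\ge\mathbb E\,d(\xi^\perp,W)^2\ge m-\mathbb E\,q(N)\ge m-\Gamma(\lambda). \tag{7}$$

Suppose that equality holds throughout. Then $\mathbb E\,q(N)=\Gamma(\lambda)$, and almost surely $W$ is an optimal set of $N$ points. Moreover $Z=T_x+W$, since their distance functions are continuous and agree almost everywhere. The point of $Z$ closest to $\xi$ is thus almost surely unique. It equals $z=\xi^\top+w$, where $w$ is the point of $W$ closest to $\xi^\perp$.

Given $(x,Z)$, optimality implies that $t\mapsto\mathbb E|\xi^\perp-tw|^2$ is minimal at $t=1$. Hence $\mathbb E\langle\xi^\perp-w,w\rangle=0$ and $\mathbb E|w|^2=q(N)$, conditionally on $(x,Z)$. It follows that $\mathbb E|z|^2=k+\Gamma(\lambda)$.

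Now $z_i=(\hat x_i-x_i)/\sigma$ is a point of $(C_n-x_i)/\sigma$ closest to $\xi_i$. Closest points depend continuously on $(\xi,Z)$ wherever they are unique. So the empirical law of the $z_i$ converges to the law of $z$. Finally,
$$|z_i|^2\le2|\xi_i|^2+2\,d(X_i,C_n)^2/\sigma^2 .$$
Both terms on the right are uniformly integrable under the empirical measures, by Lemma 1(c) and by equality in the first step of (7). Therefore $\frac1n\sum_i|z_i|^2\to\mathbb E|z|^2$. ∎

Since $\ln|C|_k$ is very negative for small complexes, these need a quantitative bound.

**Lemma 4.** *There are $c,\varepsilon_0>0$ such that, on $\Omega_0$ and for large $n$, every admissible $C$ with $|C|_k\le\varepsilon_0$ satisfies $SS(C)\ge c\,\sigma^2/|C|_k^2$.*

*Proof.* Since $\delta_C\ge\sigma$, the complex is covered by $c(|C|_k/\sigma)^k$ balls of radius $\sigma$. Since $\phi$ is bi-Lipschitz, $\mathcal H^k(G\cap B(y,r))\le cr^k$ for all $y$ and $r$. For $t\ge1$, the union $Y$ of the grid cubes within $t\sigma$ of $C$ therefore satisfies $\mathcal H^k(G\cap Y)\le c(t|C|_k)^k$.

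By absolute continuity of $\mu$, there is $a>0$ such that $t=a/|C|_k$ gives $\mu(Y)\le1/4$ whenever $|C|_k\le a$. By Lemma 1(b), at least half of the $x_i$ are then at distance at least $t\sigma$ from $C$. The triangle inequality yields
$$\sqrt{SS(C)}/\sigma\ge t/\sqrt2-\Big(\frac1n\sum_i|\xi_i|^2\Big)^{1/2},$$
which is at least $t/2$ if $\varepsilon_0$ is small enough. ∎

### A.4 Construction of complexes

**Lemma 5.** *For $\lambda\ge1$ and $\eta>0$, there are complexes $C_n$, admissible for large $n$, such that on $\Omega_0$*
$$\limsup\lambda(C_n)\le\lambda+\eta,\qquad\limsup SS(C_n)/\sigma^2\le m-\Gamma(\lambda)+\eta .$$

*Proof.* Choose $N$ as in (3) with $\mathbb E\,q(N)>\Gamma(\lambda)-\eta$. By truncation we may assume $N\le N_0$. Fix optimal sets of $1,\dots,N_0$ points in $\mathbb R^m$, all contained in a ball $B(0,R)$. Let $\varepsilon>0$.

*Step 1: dissecting a flat simplex.* We claim that any $k$-simplex $\Sigma$ can be cut into finitely many simplices $s$, with disjoint interiors, such that
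$$v_k\sum_s\Delta_s^k\le(1+\varepsilon)\operatorname{vol}(\Sigma).$$

By Vitali's covering theorem, finitely many disjoint regular simplices fill $\Sigma$ up to an arbitrarily small volume $\varepsilon'$. For these, $v_k\Delta_s^k=\operatorname{vol}(s)$. Cut the remainder into convex polytopes, and cut these by a grid of mesh $g$.

The full grid cubes, each divided into $k!$ simplices, contribute at most $k!\,k^{k/2}\varepsilon'$ to $\sum\Delta_s^k$. The other pieces number $O(g^{1-k})$. Each has a bounded number of facets, so it can be divided into a bounded number of simplices. They contribute $O(g)$. Taking $\varepsilon'$ and then $g$ small proves the claim.

*Step 2: approximating $G$ by disjoint simplices.* Subdivide $K$ into fixed simplices $\Sigma$ so small that, on each of them, $d\phi_u\circ A_\Sigma^{-1}$ is $(1+\varepsilon)$-bi-Lipschitz for all $u$, for some fixed injective linear map $A_\Sigma$.

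Let $j=\lfloor\sigma^{-2/3}\rfloor$ and $h=1/j$, so that $h^2\ll\sigma\ll h$. The Freudenthal subdivision cuts $\Sigma$ into $j^k$ simplices, each a translate of $h$ times one of at most $k!$ fixed shapes. Dissect each shape by Step 1, for the norm $|A_\Sigma\,\cdot|$. This cuts $K$ into cells $t$, each a translate of $h$ times a simplex from a fixed finite list.

Let $b_t$ be the barycentre of $t$, and let $t^-$ be obtained by shrinking $t$ about $b_t$ by the factor $1-M\sigma/h$. Set
$$s_t=\phi(b_t)+d\phi_{b_t}(t^--b_t).$$
Distinct sets $t^-$ are at distance at least $cM\sigma$, with $c$ independent of $M$. The simplex $s_t$ is within $O(h^2)=o(\sigma)$ of $\phi(t^-)$. Since $\phi$ is bi-Lipschitz, we can fix $M$ so that the $s_t$ are more than $2R\sigma$ apart. Moreover, uniformly in $t$,
$$\operatorname{vol}(s_t)\sim\mathcal H^k(\phi(t)),\qquad\text{and}\qquad v_k\sum_t\Delta_{s_t}^k\le(1+\varepsilon)^{2k+1}V. \tag{8}$$

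*Step 3: stacking.* Draw independent integers $N_t$, where the law of $N_t$ is the $\mathcal H^k$-average over $\phi(t)$ of the conditional law of $N$ given $x$. Consider the sums
$$\sum_tN_t\,\mathcal H^k(\phi(t))\qquad\text{and}\qquad\sum_tq(N_t)\,\mu(\phi(t)).$$
The first has mean $\mathbb E[N/f(x)]\le\lambda V$. The mean of the second tends to $\mathbb E\,q(N)$, because the cell averages of $f$ converge to $f$ in $L^1$. Both variances tend to zero. We can therefore fix values of the $N_t$ for which both sums are within $o(1)$ of their means.

Let $W_t$ be a copy of the optimal set of $N_t$ points in the normal space at $\phi(b_t)$. The simplices $s_t+\sigma w$, $w\in W_t$, are pairwise disjoint, so with their faces they form a complex $C_n$. Since $v_k\Delta_{s_t}^k\ge\operatorname{vol}(s_t)$ for each $t$, (8) gives
$$\lambda(C_n)\le\lambda+N_0\big((1+\varepsilon)^{2k+1}-1\big)+o(1).$$
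This is eventually at most $\lambda+\eta$ if $\varepsilon$ is small. As $\delta_{C_n}$ is of order $\sigma^{2/3}$, condition (2) holds for large $n$.

*Step 4: the sum of squares.* Write $x=\phi(u)$ with $u\in t$. We always have $d(x+\sigma\xi,C_n)\le\sigma(|\xi|+c)$. With probability tending to one, $u$ is at distance at least $\sigma^{5/6}$ from the boundary of $t$. In that case, for bounded $\xi$, the point $x+\sigma\xi^\top$ is within $o(\sigma)$ of $s_t$. Hence
$$d(x+\sigma\xi,C_n)/\sigma\le d(\xi^\perp,W_t)+o(1).$$
The normal spaces at $x$ and $\phi(b_t)$ differ by $O(h)$, so dominated convergence gives
$$\limsup\mathbb E\,d(x+\sigma\xi,C_n)^2/\sigma^2\le m-\mathbb E\,q(N).$$
Lemma 1(a), (c) and the same domination transfer this bound to $SS(C_n)/\sigma^2$. ∎

### A.5 Proof of Theorems 1 and 2

We work on $\Omega_0$. The case $\lambda<1$ of Theorem 1 follows from Lemma 3.

Let $\lambda>1$. Lemma 5 at $\lambda-2\eta$ and the continuity of $\Gamma$ on $(1,\infty)$ give $\limsup SS(C_\lambda)/\sigma^2\le m-\Gamma(\lambda)$. Take a subsequence along which $\lambda(C_\lambda)\to\lambda'\le\lambda$ and $SS(C_\lambda)/\sigma^2\to S$. By Lemma 3, $\lambda'\geq1$ and
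$$m-\Gamma(\lambda')\le S\le m-\Gamma(\lambda).$$
Hence $\lambda'=\lambda$ and $S=m-\Gamma(\lambda)$, and Lemma 3 gives the limit of the loss. This proves Theorem 1.

For Theorem 2, let $H=\sup_{\lambda\ge1}\big(\Gamma(\lambda)-\frac\kappa k\ln\lambda\big)$. Since $\ln|C|_k$ and $\frac1k\ln\lambda(C)$ differ by a constant, comparison with the complexes of Lemma 5 gives
$$\limsup\Big(\frac{SS(\hat C)}{\sigma^2}+\frac{\beta}{k\sigma^2}\ln\lambda(\hat C)\Big)\le m-H .$$
So $\lambda(\hat C)$ is bounded above. It is bounded away from zero by Lemma 4, and therefore $SS(\hat C)/\sigma^2$ is bounded.

Let $(\lambda,S)$ be a limit point of $(\lambda(\hat C),SS(\hat C)/\sigma^2)$. By Lemma 3, $\lambda\ge1$ and
$$m-\Gamma(\lambda)\le S\le m-H-\frac\kappa k\ln\lambda\le m-\Gamma(\lambda).$$
Thus $\lambda$ is a maximizer, and Lemma 3 gives the limit $k+\Gamma(\lambda)$ for $L(\hat C)/\sigma^2$.

If $\kappa>\kappa_{\min}$, the only maximizer is $\lambda=1$. If $\kappa<\kappa_{\min}$, then $H>0$, so $1$ is not a limit point and every limit point satisfies $\Gamma(\lambda)\ge H$. ∎

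### A.6 Proof of Proposition 2

Let $b(X)=\mathbb E[x\mid X]$, where $X=x+\sigma\xi$. Let $\mu_{x,\sigma}$ be $\sigma^{-k}$ times the image of $\mu$ under $y\mapsto(y-x)/\sigma$. At a Lebesgue point $x\in G^\circ$ of $f$, this measure converges vaguely to $f(x)\mathcal H^k|_{T_x}$, and $\mu_{x,\sigma}(B(0,r))\le c_xr^k$ for all $r$. Hence, for every $\xi$,
$$\frac{b(x+\sigma\xi)-x}{\sigma}=\frac{\int u\,e^{-|\xi-u|^2/2}\,d\mu_{x,\sigma}(u)}{\int e^{-|\xi-u|^2/2}\,d\mu_{x,\sigma}(u)}\longrightarrow\xi^\top .$$
The variables $e_i=(b(X_i)-x_i)/\sigma=\xi_i-\mathbb E[\xi_i\mid X_i]$ are bounded in $L^4$. So $\mathbb E|e_i-\xi_i^\top|^2\to0$, and $\frac1n\sum_i|e_i|^2\to k$ in probability.

Put $u_i=(\tilde x_i-b(X_i))/\sigma$ and $a=(\frac1n\sum_i|u_i|^2)^{1/2}$. Let $r_n=\frac1{na}\sum_i\langle u_i,e_i\rangle$, with $r_n=0$ if $a=0$. Given the observations, the $e_i$ are independent and centred. Therefore
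$$\mathbb E\,r_n^2\le\frac1n\,\mathbb E\max_i\mathbb E\big[|e_i|^2\mid X_i\big]\le\frac1n\big(n\,\mathbb E|e_1|^4\big)^{1/2}\to0 .$$
We conclude by writing
$$\frac1{n\sigma^2}\sum_i|\tilde x_i-x_i|^2=\frac1n\sum_i|e_i|^2+a^2+2ar_n\ge\frac1n\sum_i|e_i|^2-r_n^2 .\qquad∎$$
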